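\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}^{d-1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\sg}{\mathrm{sg}}

\title{A short proof of robustness lower bounds\\ for two-layers neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bubeck, Li and Nagaraj showed that a two-layers network with a polynomial activation of degree $p$ needs Lipschitz constant $c_p\sqrt{n/d^{p-1}}$ to fit $n$ randomly labeled points in dimension $d$. We give a one-page proof, with an absolute constant in place of $c_p$. It joins points of opposite labels by great circles and applies the inequalities of Cauchy--Schwarz and Jensen. It uses no tensors, nets or isoperimetry. We also recover their undercomplete and spectral norm bounds, and a recent bound of Shmalo for ReLU networks. Finally, with two further classical tools, we obtain their conjectured bound $c\sqrt{n/k}$ for $k$ neurons when the activation is a fixed polynomial, and up to a factor $\sqrt{\log d}$ for every continuous activation.
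\end{abstract}

\section{Introduction}
Given an activation $\psi:\R\to\R$, let $\cF_k(\psi)$ be the class of networks
\begin{equation}\label{eq:net}
f(x)=\sum_{\ell=1}^k a_\ell\,\psi(w_\ell\cdot x+b_\ell),\qquad w_\ell\in\R^d,\quad a_\ell,b_\ell\in\R .
\end{equation}
A network \emph{fits} the data $(x_i,y_i)_{i\in[n]}$ if $f(x_i)=y_i$ for all $i$. How small can its Lipschitz constant be? Bubeck, Li and Nagaraj \cite{BLN} conjectured that on random data it is at least $c\sqrt{n/k}$, for every Lipschitz $\psi$. They proved three versions of this \emph{law of robustness}: one for a spectral proxy of the Lipschitz constant, one for $n\approx d$, and one for polynomial activations. The last \cite[Theorem 6]{BLN} is the only one of the three that reaches the conjectured order for the true Lipschitz constant when $n\gg d$, and it has much the longest proof. We take it as the main theorem, and treat the other two afterwards.

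The original proof expands $f$ into tensors and compares their nuclear and operator norms. It then bounds the norm of a random tensor, using a net, Banach's theorem on symmetric tensors and a concentration theorem of Paouris, Valettas and Zinn. It returns to $f$ through the Markov brothers' inequality. Bubeck and Sellke \cite{BS} later found a general argument, which combines concentration of Lipschitz functions with a net of the class. Their theorem assumes bounded weights and loses a logarithm. For polynomials both defects can be avoided by taking the net in the Lipschitz seminorm, but the concentration theorem and the net are still needed. Shmalo \cite{Sh} extended this approach to piecewise linear activations with unbounded weights, by means of a rigidity lemma for the kinks.

Our proof needs neither concentration of Lipschitz functions nor a net. A function that fits the data must climb from $-1$ to $+1$ along any arc joining opposite labels, so its gradients correlate with the directions of these arcs. Given a point on each arc, the directions there are independent and uniform. They therefore correlate poorly with any low-dimensional space of gradients. Pairing opposite labels is borrowed from the proof of \cite[Theorem 4]{BLN}. Integrating along a path whose velocity is random given its position is the idea of Maurey and Pisier \cite{Pi}.

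\paragraph{Notation.} We write $\Lip_\Omega(f)$ for the Euclidean Lipschitz constant on $\Omega$, and $\Lip(f)$ when $\Omega=\R^d$. The gradient $\nabla f$ is taken along the unit sphere $\mS$, so $\|\nabla f\|\le\Lip_{\mS}(f)$. The orthogonal projection on a subspace $U$ is $\Pi_U$. The letters $c,C$ stand for positive absolute constants that may vary. Throughout, $d\ge2$.

\paragraph{Generic data.} The $x_i$ are uniform on $\mS$, the $y_i$ are uniform signs, and all are independent. (In \cite{BLN} a statement about generic data may be established in either this model or a Gaussian one.) Let $m=\lceil n/4\rceil$. By Hoeffding's inequality, each label occurs at least $m$ times, except with probability $2e^{-n/8}$. All proofs condition on such labels. Let $x_1^\pm,\dots,x_m^\pm$ be the first $m$ points with label $\pm1$. They are independent and uniform, and we set
\[
\Delta(f)=\sum_{i=1}^m\big(f(x_i^+)-f(x_i^-)\big).
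\]
If $f$ fits the data then $\Delta(f)=2m$.\footnote{A mean squared error of at most $1/8$ gives $\Delta(f)\ge m$, so our lower bounds extend to approximate fitting at the cost of a factor $2$.}

\section{The main theorem}

\begin{theorem}\label{thm:main}
Let $p\ge1$. For generic data, with probability at least $1-e^{-2d^p}-2e^{-n/8}$, every polynomial $f$ of degree at most $p$ that fits the data satisfies
\[
\Lip_{\mS}(f)\ge\frac1{23}\sqrt{\frac{n}{d^{p-1}}}.
\]
This includes all $f\in\cF_k(\psi)$, for any $k$ and any polynomial $\psi$ of degree at most $p$.
\end{theorem}

Theorem 6 of \cite{BLN} has a constant depending on $p$, and concerns the Lipschitz constant on the unit ball, which is at least that on the sphere. Its failure probability is $Ce^{-c_pd}$. This presupposes that $n$ is at least of order $d$, because with probability $2^{1-n}$ all labels agree and a constant network fits. In that range our failure probability is also exponentially small in $d$. Thus Theorem \ref{thm:main} contains the original theorem in full. Its entire proof is in Section \ref{sec:proof}.

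\paragraph{Our other results (Section \ref{sec:other}).} Theorems \ref{thm:under} and \ref{thm:spec} are the undercomplete and spectral bounds of \cite{BLN}. Theorem \ref{thm:relu} adapts the main proof to ReLU networks. Theorem \ref{thm:all} treats arbitrary activations and is, to our knowledge, new. The appendices serve only Theorems \ref{thm:spec} and \ref{thm:all}. We do not revisit the interpolating constructions of \cite{BLN} or its refinement for quadratic networks.

\paragraph{Further open problems.} We do not prove the conjecture itself. What remains is to remove the factor $\sqrt{\log d}$ from Theorem \ref{thm:all}, which we cannot do even for the ReLU.

\section{A proof via great circles}\label{sec:proof}
We first record that random directions have a small projection on a fixed subspace. We then prove a lower bound for an arbitrary linear space of functions.

\subsection{Random directions}

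\begin{lemma}\label{lem:proj}
Let $H_1,\dots,H_m\subset\R^d$ be subspaces of the same dimension $q\ge d/2$. Let $u=(u_1,\dots,u_m)$, where the $u_i$ are independent and uniform on the unit spheres of the $H_i$. For any subspace $U\subset\R^{md}$ of dimension at most $N$,
\[
\E\exp\Big(\frac d{4\pi}\|\Pi_Uu\|^2\Big)\le2^{N/2}.
\]
\end{lemma}

\begin{proof}
Take a standard Gaussian $g=(g_1,\dots,g_m)\in\R^{md}$ and realize $u_i$ as the direction of $\Pi_{H_i}g_i$. Then $\E[g\mid u]=\mu u$, where $\mu$ is the mean length of a standard Gaussian in $\R^q$. Since $\|\cdot\|\ge\|\cdot\|_1/\sqrt q$, we have $\mu^2\ge2q/\pi\ge d/\pi$. Jensen's inequality gives
\[
\E\exp\big(\|\Pi_U\mu u\|^2/4\big)\le\E\exp\big(\|\Pi_Ug\|^2/4\big)=2^{\dim(U)/2}.\qedhere
\]
\end{proof}

\subsection{Linear spaces of functions}

\begin{theorem}\label{thm:linear}
Let $V$ be a linear space of $C^1$ functions on $\mS$ of dimension at most $N$. For generic data, with probability at least $1-e^{-N}-2e^{-n/8}$, every $f\in V$ that fits the data satisfies
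\[
\Lip_{\mS}(f)\ge\frac1{16}\sqrt{\frac{nd}N}.
\]
\end{theorem}

\begin{proof}
Let $z_i(t)$, $t\in[0,1]$, travel at constant speed from $x_i^-$ to $x_i^+$ along the shorter great-circle arc. Write its velocity as $\theta_iu_i(t)$, where $\theta_i\le\pi$ is the length of the arc and $\|u_i(t)\|=1$.

Fix $t$. The construction commutes with orthogonal maps, and these preserve the law of each pair $(x_i^-,x_i^+)$. Hence, given all the $\theta_i$ and $z_i(t)$, the $u_i(t)$ are independent and uniform on the unit spheres of the spaces $z_i(t)^\perp$. The same conditioning fixes the subspace
\[
U(t)=\big\{\big(\theta_i\nabla f(z_i(t))\big)_{i\in[m]}:f\in V\big\}\subset\R^{md},
\]
whose dimension is at most $N$. Put $R=\int_0^1\|\Pi_{U(t)}u(t)\|\,dt$. By Jensen's inequality in $t$ and Lemma \ref{lem:proj}, we have $\E\exp(dR^2/(4\pi))\le2^{N/2}$. Markov's inequality then gives $R^2\le8\pi N/d$ with probability at least $1-e^{-N}$.

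For every $f\in V$, the Cauchy--Schwarz inequality in $U(t)$ gives
\begin{equation}\label{eq:key}
\Delta(f)=\int_0^1\sum_{i=1}^m\theta_i\nabla f(z_i(t))\cdot u_i(t)\,dt\le\pi\sqrt m\;\Lip_{\mS}(f)\;R .
\end{equation}
If $f$ fits the data, the left side is $2m$. Thus $\Lip_{\mS}(f)\ge2\sqrt m/(\pi R)\ge\sqrt{nd/(8\pi^3N)}$, and $8\pi^3<16^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
There are at most $1+d+\dots+d^p\le2d^p$ monomials of degree at most $p$. Apply Theorem \ref{thm:linear} with $N=2d^p$, and note that $16\sqrt2<23$.
\end{proof}

\section{Other versions of the law of robustness}\label{sec:other}
We begin with the two other bounds of \cite{BLN} named in the introduction. We then turn to bounds of order $\sqrt{n/k}$, up to a logarithm, for all $n,d,k$.

\subsection{Undercomplete case}
Here the original argument is already short. We drop its use of derivatives, and get its random matrix estimate from Lemma \ref{lem:proj}.

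\begin{theorem}\label{thm:under}
Let $n\ge d$. For generic data, with probability at least $1-3e^{-d/8}$, every function $f(x)=g(Px)$ with $P\in\R^{k\times d}$ that fits the data satisfies $\Lip(f)\ge c\sqrt{d/k}$.
\end{theorem}

\begin{proof}
Let $\Pi$ project on the row space of $P$, and let $X$ have rows $x_1,\dots,x_n$. Since $f=f\circ\Pi$,
\[
n\le4m\le\Lip(f)^2\sum_{i=1}^m\|\Pi(x_i^+-x_i^-)\|^2\le2\,\Lip(f)^2\|X\Pi\|_{\mathrm F}^2\le2k\,\Lip(f)^2\|X\|_\op^2 .
\]
For a unit vector $v$, the projection of $(x_1,\dots,x_n)$ on $(\R v)^n$ has length $\|Xv\|$. Apply Lemma \ref{lem:proj} to each $v$ in a $\frac12$-net of $\mS$ of size at most $5^d$. Except with probability $5^d2^{n/2}e^{-4n}\le e^{-n}$, all of them satisfy $\|Xv\|^2\le16\pi n/d$. In that case $\|X\|_\op^2\le64\pi n/d$.
\end{proof}

\subsection{Spectral norm proxy}
Let $W$ be the matrix with rows $w_\ell$, and let $S=\Lip(\psi)\|a\|\|W\|_\op$. By Cauchy--Schwarz, $S\ge\Lip(f)$. Theorem 3 of \cite{BLN} states that with \emph{positive} probability every fitting network without biases has $S\ge\sqrt{n/k}$. For $n\ge2$ this is immediate: with positive probability $y_1\ne y_2$ and $\|x_1-x_2\|\le2/\sqrt n$, which forces $\Lip(f)\ge\sqrt n$. The high-probability version, mentioned there without proof, is more informative.

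\begin{theorem}\label{thm:spec}
For generic data, with probability at least $1-2e^{-d}-2e^{-n/8}$, every network \eqref{eq:net} with Lipschitz $\psi$ that fits the data satisfies $S\ge c\sqrt{n/k}$.
\end{theorem}

\begin{proof}
Apply [Appendix \ref{app:sphere}, Lemma \ref{lem:single}] to each neuron, and finish by Cauchy--Schwarz as in \cite{BLN}:
\[
2m=\Delta(f)\le C\sqrt m\,\Lip(\psi)\sum_{\ell=1}^k|a_\ell|\|w_\ell\|\le C\sqrt{mk}\,S.\qedhere
\]
\end{proof}

\subsection{Piecewise linear activation}
The next bound is due to Shmalo \cite[Corollary 1.3]{Sh}, for $d\ge3$ and with $\log(Cknd)$ as the logarithm. That paper also covers more general data and skip connections. In our proof the size of the weights never enters, so no rigidity lemma is required.

\begin{theorem}\label{thm:relu}
Let $\psi$ be continuous and piecewise linear with $s\ge1$ breakpoints. For generic data, with probability at least $1-e^{-kd}-2e^{-n/8}$, every $f\in\cF_k(\psi)$ that fits the data satisfies
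\[
\Lip_{\mS}(f)\ge c\sqrt{\frac n{sk\log(2+n/d)}}.
\]
\end{theorem}

\begin{proof}
We prove \eqref{eq:key} for all $f\in\cF_k(\psi)$, with a new $R$. Constant neurons affect neither side, so assume all $w_\ell\ne0$. We may also assume that no data point lies on a hyperplane where a neuron has a kink. Indeed, this holds for $f\circ\rho$ for almost every rotation $\rho$, and we can let $\rho$ tend to the identity. Each arc then meets these hyperplanes finitely often. At all other times, with $z_i=z_i(t)$,
\[
\nabla f(z_i)=\Pi_{z_i^\perp}\sum_{\ell=1}^k\sigma_{i\ell}\,a_\ell w_\ell,\qquad\sigma_{i\ell}=\psi'(w_\ell\cdot z_i+b_\ell).
\]
For a fixed matrix $\sigma$, this is linear in $(a_\ell w_\ell)_\ell\in\R^{kd}$. Hence $(\theta_i\nabla f(z_i))_i$ lies in a subspace $U_\sigma(t)$ of dimension at most $kd$.

Each column of $\sigma$ is determined by $s$ subsets of $\{z_1,\dots,z_m\}$ cut out by half-spaces. By the Sauer--Shelah lemma there are at most $\sum_{j\le d+1}\binom mj\le(e+em/(d+1))^{d+1}$ such subsets. So the subspaces $U_\sigma(t)$ belong to a list that depends only on the $\theta_i$ and $z_i$ and has length at most $M=\exp(Cskd\log(2+n/d))$.

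Now \eqref{eq:key} holds with $R=\int_0^1\max_\sigma\|\Pi_{U_\sigma(t)}u(t)\|\,dt$. Bounding a maximum of exponentials by their sum gives $\E\exp(dR^2/(4\pi))\le M2^{kd/2}$. Thus $R^2\le Csk\log(2+n/d)$ with probability at least $1-e^{-kd}$, and we conclude as before.
\end{proof}

\subsection{Arbitrary activation}
For general activations we smooth $f$ into polynomials of growing degree. Smoothing preserves the number of neurons, and its error is controlled by the Lipschitz constant of $f$ alone. Cancellations between large neurons are therefore harmless.

\begin{theorem}\label{thm:all}
For generic data, each of the following holds with probability at least $1-e^{-kd}-2e^{-n/8}$.
\begin{enumerate}
\item For a fixed polynomial $\psi$ of degree $p\ge1$, every $f\in\cF_k(\psi)$ that fits the data satisfies $\Lip_{\mS}(f)\ge c\sqrt{n/(k\log(p+1))}$.
\item Every $f(x)=\sum_{\ell=1}^kg_\ell(w_\ell\cdot x)$, with arbitrary continuous $g_\ell$, that fits the data satisfies $\Lip_{\mS}(f)\ge c\sqrt{n/(k\log d)}$.
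\end{enumerate}
\end{theorem}

\begin{proof}
By scaling, it suffices to show that all $f$ in the class with $\Lip_{\mS}(f)\le1$ satisfy $\Delta(f)\le C\sqrt{mk\log(p+1)}$, respectively $\Delta(f)\le C\sqrt{mk\log d}$. We use the subgaussian norm $\|\cdot\|_\sg$ and the averaging operators $Q_J$ of [Appendix \ref{app:sphere}, Lemma \ref{lem:smooth}]. In particular $Q_1f$ is the mean of $f$.

In the first case, the functions $f-Q_1f$ are bounded by $2$ and have subgaussian norm at most $C/\sqrt d$. They are polynomials of degree at most $p+1$ in the $k(d+2)$ weights. The claim follows from [Appendix \ref{app:poly}, Lemma \ref{lem:fekete}].

In the second case we may assume $\|w_\ell\|=1$. For $J=2,4,8,\dots$, put $h_J=Q_Jf-Q_{J/2}f$. Then $|h_J|\le2$, and Lemma \ref{lem:smooth} gives
\[
\|h_J\|_\sg\le\frac C{J\sqrt d},\qquad h_J(x)=\sum_{\ell=1}^k\sum_{j=0}^{Jd}\beta_{\ell j}(w_\ell\cdot x)^j .
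\]
The last expression has degree $Jd+1$ in the parameters $(\beta,w)$, whose number is between $kdJ$ and $2kdJ$. By Lemma \ref{lem:fekete}, except with probability $e^{-kdJ}$, all such $f$ satisfy
\[
|\Delta(h_J)|\le C\sqrt{mk\log(Jd)/J}.
\]
Since $Q_1f$ is constant and $Q_Jf\to f$ uniformly, $\Delta(f)=\sum_J\Delta(h_J)$. The bounds sum to at most $C\sqrt{mk\log d}$, and the failure probabilities to at most $e^{-kd}$.
\end{proof}

\appendix
\section{Results on Lipschitz functions}\label{app:sphere}
Let $\|Z\|_\sg=\inf\{s>0:\E e^{Z^2/s^2}\le2\}$. This is a norm, and conditional expectation does not increase it. For a function $h$ on the sphere, $\|h\|_\sg$ refers to $h(x)$ with $x$ uniform. Independent centered variables satisfy $\|\sum Z_i\|_\sg^2\le C\sum\|Z_i\|_\sg^2$ \cite[Proposition 2.6.1]{Ve}, so
\begin{equation}\label{eq:sum}
\|\Delta(h)\|_\sg\le C\sqrt m\,\|h\|_\sg .
\end{equation}

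\begin{lemma}\label{lem:arc}
Let $f$ be $1$-Lipschitz on $\mS$, and let $(x,x')$ be a uniformly random pair of unit vectors at a fixed angle $\theta$. Then $\|f(x')-f(x)\|_\sg\le\theta\sqrt{4\pi/d}$.
\end{lemma}

\begin{proof}
Realize the pair as the endpoints of $z(t)=x\cos\theta t+v\sin\theta t$, $t\in[0,1]$, where $(x,v)$ is a uniform orthonormal pair. Write the velocity as $\theta u(t)$. Each $z(t)$ is uniform, so by the theorems of Rademacher and Fubini, almost surely
\[
f(x')-f(x)=\theta\int_0^1\nabla f(z(t))\cdot u(t)\,dt .
\]
Given $z(t)$, apply Lemma \ref{lem:proj} with $m=N=1$ and $U=\R\nabla f(z(t))$. Then use Jensen's inequality in $t$.
\end{proof}

The next lemma is a form of Jackson's theorem on the sphere (compare \cite{NS}), proved with the classical Jackson kernels.

\begin{lemma}\label{lem:smooth}
For each integer $J\ge1$ there is a linear averaging operator $Q_J$ such that:
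\begin{enumerate}
\item If $f$ is $1$-Lipschitz on $\mS$, then $|f-Q_Jf|\le40/J$ and $\|f-Q_Jf\|_\sg\le C/(J\sqrt d)$.
\item If $g$ is continuous and $\|w\|=1$, then $Q_J$ maps $g(w\cdot x)$ to a polynomial in $w\cdot x$ of degree at most $Jd$.
\end{enumerate}
Moreover $Q_1f$ is the mean of $f$.
\end{lemma}

\begin{proof}
Let $K_J(\cos\theta)=\big(\sin(J\theta/2)/\sin(\theta/2)\big)^{2d}$. As a multiple of a power of the Fej\'er kernel, $K_J$ is a polynomial of degree $(J-1)d$, and $K_1=1$. Given $x$, draw $x'\in\mS$ with density proportional to $K_J(x\cdot x')$, and set $Q_Jf(x)=\E[f(x')\mid x]$.

The angle $\theta$ between $x$ and $x'$ is independent of $x$, with density proportional to $\kappa(\theta)=K_J(\cos\theta)\sin^{d-2}\theta$. Using $2t/\pi\le\sin t\le t$ on $[0,\pi/2]$, we get
\[
\int_0^{1/J}\kappa\,d\theta\ge\Big(\frac2\pi\Big)^{3d}\frac{J^{d+1}}d,\qquad
\int_{39/J<\theta\le\pi}\theta\kappa\,d\theta\le\pi^{2d}\int_{39/J}^\infty\frac{d\theta}{\theta^{d+1}}=\Big(\frac{\pi^2}{39}\Big)^d\frac{J^d}d .
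\]
As $\pi^5/8<39$, it follows that $\E\theta\le40/J$, which gives the uniform bound. Next, $f-Q_Jf$ is the average over $\theta$ of the functions $\E[f(x)-f(x')\mid x,\theta]$. Lemma \ref{lem:arc} and the triangle inequality bound its subgaussian norm by $\sqrt{4\pi/d}\,\E\theta$.

Finally, the image of $g(w\cdot x)$ is a polynomial in $x$ of degree at most $Jd$, invariant under orthogonal maps that fix $w$. Evaluate it at $tw\pm\sqrt{1-t^2}\,v$, for a unit vector $v\perp w$, and average over the sign. The result is a polynomial in $t$ of degree at most $Jd$.
\end{proof}

The next lemma bounds a max-sliced Wasserstein distance. General estimates of this kind are in \cite{Bo}, and a single-direction result for all activations is also announced in \cite{Sh}.

\begin{lemma}\label{lem:single}
With probability at least $1-2e^{-d}$, we have $|\Delta(h)|\le C\sqrt m$ for all $h(x)=g(w\cdot x)$ with $\Lip(g)\le1$ and $\|w\|=1$.
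\end{lemma}

\begin{proof}
It suffices to consider the class $\cH$ of such functions with mean zero. By Lemma \ref{lem:smooth} with $J=1$, its diameter in $\|\cdot\|_\sg$ is $\delta\le C/\sqrt d$.

Write a uniform $x$ as $\rho^\top e_1$, with $\rho$ a uniform orthogonal matrix. Lemma \ref{lem:arc} for the pair $(\rho w,\rho w')$ gives $\|g(w\cdot x)-g(w'\cdot x)\|_\sg\le C\|w-w'\|/\sqrt d$. The $1$-Lipschitz functions $g:[-1,1]\to[-2,2]$ have a uniform $\varepsilon$-net of size $e^{C/\varepsilon}$. So for $\varepsilon\le\delta$ the covering numbers of $\cH$ satisfy
\[
\log\mathcal N(\varepsilon)\le C/\varepsilon+d\log\big(C/(\varepsilon\sqrt d)\big).
\]
Given \eqref{eq:sum} and $0\in\cH$, Dudley's inequality \cite[Theorem 8.1.6]{Ve} states that, with probability at least $1-2e^{-\tau^2}$,
\[
\sup_{h\in\cH}|\Delta(h)|\le C\sqrt m\Big(\int_0^\delta\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon+\tau\delta\Big).
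\]
For $\tau=\sqrt d$, both terms in the parentheses are at most $C$.
\end{proof}

\section{A result on polynomial families}\label{app:poly}
The finite set in the proof below comes from the classical construction of norming sets by Fekete points and powers; see \cite{BBCL} and \cite[Section 4.1]{AP}.

\begin{lemma}\label{lem:fekete}
Suppose that $F(\alpha,x)$ is, for each $x\in\mS$, a polynomial in $\alpha\in\R^r$ of degree at most $D$, where $D\ge1$. Let $\cH$ be a uniformly bounded set of functions of the form $F(\alpha,\cdot)$, each of subgaussian norm at most $\sigma$. Then, with probability at least $1-e^{-r}$,
\[
\sup_{h\in\cH}|\Delta(h)|\le C\sigma\sqrt{mr\log(eD)}.
\]
\end{lemma}

\begin{proof}
We may assume that $\cH$ contains a nonzero function. Put $s=\lceil\log(eD)\rceil$ and $q=rs$. Let $\mathcal V$ be the space of functions on $\cH$ spanned by the products $h\mapsto h(\xi_1)\cdots h(\xi_q)$, with $\xi_j\in\mS$. These are polynomials in $\alpha$ of degree at most $qD$, so
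\[
B:=\dim\mathcal V\le\binom{r+qD}r\le\big(e(1+sD)\big)^r\le e^{2q}.
\]
Fix a basis $v_1,\dots,v_B$. The supremum of $|\det(v_i(h_j))|$ over $h_1,\dots,h_B\in\cH$ is positive by linear independence and finite by boundedness. Choose $h_1,\dots,h_B$ attaining at least half of it. By Cramer's rule, each $h\in\cH$ has coefficients $|\lambda_j|\le2$ such that $v(h)=\sum_j\lambda_jv(h_j)$ for all $v\in\mathcal V$.

Whatever the data, $h\mapsto\Delta(h)^q$ belongs to $\mathcal V$. Therefore
\[
\sup_{h\in\cH}|\Delta(h)|\le(2B)^{1/q}\max_j|\Delta(h_j)|\le2e^2\max_j|\Delta(h_j)|.
\]
The $h_j$ do not depend on the data. By \eqref{eq:sum} and a union bound, the last maximum is at most $C\sigma\sqrt{m(r+\log2B)}\le C\sigma\sqrt{mq}$ with probability at least $1-e^{-r}$.
\end{proof}

\end{document}
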